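# Local M-estimation for integrated diffusion processes: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tang (2016) state that local M-estimators of the drift and diffusion functions of an integrated diffusion are consistent and asymptotically normal. These statements cannot be proved as printed. For an Ornstein–Uhlenbeck process, the drift equation with Huber's score has no consistent solution, and the stated variance of the least squares diffusion estimator is wrong. If the bounds in their hypotheses are taken to be uniform in the sample size, no process satisfies them.

We give a short proof of a corrected theorem that covers both functions and allows unbounded, nonmonotone scores. It assumes a stationary ergodic diffusion, a growing time span, a sampling step that is small relative to the bandwidth, and normalized moment, smoothness and centering conditions on the score. In our drift examples the centering is obtained by lagging the regressor. Normality also requires a limiting lag-one correlation and further rate conditions. No mixing rates are used.

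**Keywords:** Integrated diffusion process, local M-estimator, martingale approximation, counterexample.

**MSC:** 62G35, 62G20, 62M05.

## 1. Introduction

Let $(Y_t,X_t)$ solve

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t, \tag{1.1}$$

where $B$ is a Brownian motion. Only $Y$ is observed, at times $i\Delta$. The aim is to estimate $\mu$ and $\sigma^2$ at a point $x_0$ from a sample of size $n$, using a bandwidth $h$.

Parametric inference for (1.1) was developed in [7, 8]. On the nonparametric side, [14] studied kernel estimators, [16] local linear estimators and [5] penalized least squares, while [12] obtained uniform rates. Wang and Tang [17] carried the local M-estimators of [4, 6] over to this model. Their main result is Theorem 2.6, for the drift, and their Theorem 2.7 is its analogue for $\sigma^2$. The closest later work we know is [15], which states a version for jump diffusions under $\rho$-mixing, with a lagged regressor and rate $\sqrt{n\Delta h}$.

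**We do not prove the theorems of [17] as printed, because they are false** (Theorem 2.4 below). Reading their hypotheses uniformly in $n$ makes them contradictory (Proposition 2.5). Three features of the data are responsible.

- The regressor shares noise with the response, which makes the drift estimator inconsistent.
- Consecutive responses are correlated and have almost equal kernel weights, which changes the variance.
- The drift residual has size $\Delta^{-1/2}$, so the moments of the score depend on $n$.

Theorem 2.1 accounts for all three. It assumes stationarity and ergodicity, $n\Delta\to\infty$, $\sqrt\Delta\log n=o(h)$, and the score and rate conditions of Section 2.2.

Its proof is considerably shorter than the argument in [17]. That argument uses generator expansions, treats consistency and normality separately, and refers to the mixing theory of [4] for the central limit theorem. Here the score is rewritten as a martingale, and a single fixed point argument gives existence, rate and asymptotic expansion. We need no mixing coefficients, joint densities or growth conditions, and we use no lemma from [17].

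The individual devices are known. The martingale decomposition is Gordin's [9], and the use of Brouwer's theorem goes back to [1] (see [11]). Control of kernel weights through a modulus of continuity follows [3], and the treatment of occupation integrals by Itô's formula is classical [13]. Lagged regressors appear in [5, 15]. The first two features above, and the resulting factor $9/8$, are known in the parametric setting from [7, 8].

Section 2 defines the estimators and states the results. Section 3 checks the assumptions in three examples, and Section 4 contains the lemmas and proofs.

## 2. Local M-estimator and Asymptotic Results

### 2.1. Local M-estimators

Put $\tilde X_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$. We start the process before time $0$, so that $\tilde X_0$ is defined. The two estimation problems correspond to

$$(R_i,m)=\Big(\frac{\tilde X_{i+1}-\tilde X_i}{\Delta},\ \mu\Big)\qquad\text{and}\qquad (R_i,m)=\Big(\frac{3(\tilde X_{i+1}-\tilde X_i)^2}{2\Delta},\ \sigma^2\Big).$$

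Let $W_i$ be either the *original regressor* $\tilde X_i$ of [17] or the *lagged regressor* $\tilde X_{i-1}$, and write

$$K_i=K\Big(\frac{\tilde X_{i-1}-x_0}{h}\Big),\qquad z_i=\Big(1,\frac{W_i-x_0}{h}\Big)^T,\qquad e_i=R_i-m(X_{(i-1)\Delta}).$$

For a score $\psi$, a local M-estimator of $\theta_0=(m(x_0),hm'(x_0))^T$ is a solution of

$$\sum_{i=1}^n K_i z_i\,\psi(R_i-z_i^T\theta)=0. \tag{2.1}$$

As in [17], $\hat\theta$ denotes the solution nearest to $\theta_0$. Ties are broken lexicographically, and $\hat\theta=0$ if there is no solution.

Let $E_x$ denote expectation given $X_0=x$. Let $p$ be the stationary density and $p_0=p(x_0)$. With $k(y)=K(y)(1,y)^T$, set

$$U=\int k(y)(1,y)\,dy,\qquad V=\int k(y)k(y)^Tdy,\qquad A=\int y^2k(y)\,dy,$$

$$G_1=E_{x_0}\psi'(e_1),\qquad G_2=E_{x_0}\psi(e_1)^2,\qquad \mathbf b_n=\tfrac12h^2m''(x_0)U^{-1}A,\qquad \Sigma=p_0^{-1}U^{-1}VU^{-1}.$$

For the original regressor, Theorems 2.6 and 2.7 of [17] assert that (2.1) has solutions with

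$$\text{(i)}\ \ \theta-\theta_0\xrightarrow{P}0,\qquad\text{(ii)}\ \ \sqrt{nh}\,(\theta-\theta_0-\mathbf b_n)\xrightarrow{D}N(0,G_2G_1^{-2}\Sigma). \tag{2.2}$$

Their hypotheses, whose labels we keep, are as follows.

- (A1), (A2), (A6) concern stationarity, boundary behavior, smoothness and polynomial growth.
- (A3) and (A13)–(A15) concern the mixing coefficients $\alpha(k)$ of $X$, with associated moment and bandwidth conditions.
- (A4), (A5), (A8) ask for a symmetric $C^1$ kernel on $[-1,1]$, for $\Delta\to0$, $h\to0$, $nh^2\to\infty$, and for moment bounds involving $K'$.
- (A7) asks that $p$ be positive and continuous at $x_0$ and that the pairs $(X_{i\Delta},X_{j\Delta})$ have bounded densities.
- (A9)–(A12) ask that $E_x\psi(e_1)=o(1)$, that $G_1,G_2>0$, and that $\psi$ satisfy local conditional moment and smoothness conditions.

No uniformity in $n$ is stated for the bounds and positivity conditions. By *as printed* we mean that they hold for each $n$.

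### 2.2. Assumptions and Asymptotic Results

Put

$$J=[x_0-2h,x_0+2h],\qquad \omega=\sqrt\Delta\log n,\qquad \Gamma_\delta(w)=\sup_{|z|\le\delta}|\psi(w+z)-\psi(w)-\psi'(w)z|.$$

Limits are taken as $n\to\infty$, and all relations involving $E_x$ are uniform in $x\in J$.

**(B1).** $X$ is a stationary ergodic diffusion. The functions $\mu,\sigma$ are $C^2$ near $x_0$, and $\sigma(x_0)\ne0$. The density $p$ is continuous at $x_0$, and $p_0>0$. The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$.

**(B2).** $h\to0$, $n\Delta\to\infty$ and $\omega=o(h)$. In particular, $\Delta\to0$ and $nh^2\to\infty$.

**(B3).** $\psi$ is continuous with almost everywhere derivative $\psi'$, and $0<G_1,G_2<\infty$. Moreover,

$$E_x\psi'(e_1)\sim G_1,\quad E_x|\psi'(e_1)|=O(G_1),\quad E_x\psi'(e_1)^2=o(nhG_1^2),\quad E_x\psi(e_1)^2=O(G_2).$$

**(B4).** $E_x\Gamma_{\delta_n}(e_1)=o(\delta_nG_1)$ for every positive sequence $\delta_n\to0$.

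**(B5).** For some constants $\varrho$ and $\gamma\in(0,2]$, and for $j=1,2$,

$$E_x\psi(e_1)^2\sim G_2,\qquad \frac{E_x[\psi(e_1)\psi(e_2)]}{G_2}\to\varrho,\qquad E_x|\psi(e_j)|^{2+\gamma}=O(G_2^{1+\gamma/2}).$$

For the lagged regressor put $d_i=0$. For the original regressor put

$$d_i=h^{-1}(\tilde X_i-X_{(i-1)\Delta})\,\mathbf 1\{|\tilde X_i-X_{(i-1)\Delta}|\le\omega\}.$$

The noise level and the two conditional biases are

$$r_n=\frac1{G_1}\sqrt{\frac{G_2}{nh}},\qquad \beta_n=\sup_{x\in J}\frac{|E_x\psi(e_1)|}{G_1},\qquad \kappa_n=\sup_{x\in J}\frac{|E_x[d_1\psi(e_1)]|}{G_1}.$$

**Theorem 2.1.** *Consider either problem and either regressor. Assume (B1)–(B4) and $r_n+\beta_n+\kappa_n\to0$.*

*(i) Equation (2.1) has a solution with probability tending to one, and*

$$\hat\theta-\theta_0=O_p(r_n+\beta_n+\kappa_n+h^2+\omega)=o_p(1).$$

*(ii) If also (B5) holds, $\beta_n+\kappa_n+\omega=o(r_n)$ and $h^2=O(r_n)$, then*

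$$r_n^{-1}(\hat\theta-\theta_0-\mathbf b_n)\xrightarrow{D}N\big(0,(1+2\varrho)\Sigma\big).$$

*Remark 2.2.* Part (ii) is (2.2)(ii), standardized by the $n$-dependent quantities $G_1,G_2$ and with the additional factor $1+2\varrho$. Assumptions (B3), (B4) and the condition on $\beta_n$ are versions of (A10), (A12) and (A9) that do not change when $\psi$ is rescaled. The limit $\varrho$, the condition on $\kappa_n$ and the rate conditions have no counterpart in [17]. We do not claim that the rate conditions are sharp.

*Remark 2.3.* Take $m=\sigma^2$. Suppose that $E_x\psi'(e_1)$, $E_x\psi'(e_1)^2$ and $E_x\psi(e_1)^2$ have positive finite limits as $(n,x)\to(\infty,x_0)$, and that (A9) and (A12) hold uniformly in $n$ and locally in $x$. Then (B3) and (B4) hold, $r_n+\beta_n\to0$, and $\kappa_n=O(\omega/h)$ by the Cauchy–Schwarz inequality. Under (B1) and (B2) we therefore recover the consistency assertion of [17, Theorem 2.7] for the original estimator.

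**Theorem 2.4.** *Let $X$ be the stationary solution of $dX_t=-X_tdt+dB_t$. Use the original regressor and any kernel allowed by (A4).*

*(i) Let $m=\mu$, and let $\psi$ be Huber's score $\max\{-c,\min(c,z)\}$ with $c>0$, or the identity. Assume (B2) and $n\Delta h\to\infty$, for instance $\Delta=n^{-1/2}$ and $h=n^{-1/10}$. Then (A1)–(A15) hold as printed, but (2.1) has no consistent sequence of solutions.*

*(ii) Let $m=\sigma^2$, $\psi(z)=z$, $\Delta=n^{-9/10}$ and $h=n^{-1/5}$. Then (A1)–(A15) hold as printed, and (2.1) has a unique solution with probability tending to one. The limiting covariance in (2.2)(ii) is $\frac94\Sigma$, whereas $G_2G_1^{-2}\to2$.*

**Proposition 2.5.** *Assume (B1) and $\Delta\to0$.*

*(i) The densities of $(X_0,X_\Delta)$ have no bound that is uniform in $n$.*

*(ii) Let $m=\mu$ and let $\psi$ be continuous. Suppose that $G_2$ and $E_{x_0}\psi'(e_1)^2$ are bounded in $n$, and that $\limsup_nE_{x_0}\Gamma_\delta(e_1)=o(\delta)$ as $\delta\to0$. Then $G_1\to0$.*

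Thus a uniform reading of (A7) makes both theorems of [17] vacuous. A uniform reading of (A10) and (A12), with $G_1$ bounded away from zero, already makes their drift theorem vacuous.

## 3. Examples

In this section we assume (B1) and (B2), and that $\mu,\sigma$ are globally Lipschitz on $\mathbb R$. Let $\Lambda(s)=(1-|s|)_+$. Fubini's theorem gives, for $j\ge1$,

$$\tilde X_1-X_0=\int_0^\infty\Lambda(s/\Delta)\,dX_s,\qquad \tilde X_{j+1}-\tilde X_j=\int_0^\infty\Lambda(s/\Delta-j)\,dX_s. \tag{3.1}$$

The variables $\eta_j=\Delta^{-1/2}\int_0^\infty\Lambda(s/\Delta-j)\,dB_s$ are centered and jointly Gaussian, with

$$E\eta_1^2=E\eta_2^2=\tfrac23,\qquad E\eta_0\eta_1=E\eta_1\eta_2=\tfrac16.$$

For $s\le3\Delta$ we have $X_s-x=O(\sqrt\Delta)$ in every $L^q(P_x)$. By the Burkholder–Davis–Gundy inequality it follows, as in [7], that in every $L^q(P_x)$

$$\frac{\tilde X_1-x}{\sqrt\Delta}=\sigma(x)\eta_0+O(\sqrt\Delta),\qquad \frac{\tilde X_{j+1}-\tilde X_j}{\sqrt\Delta}=\sigma(x)\eta_j+O(\sqrt\Delta)\quad(j=1,2). \tag{3.2}$$

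**Example 3.1** (drift, $\psi(z)=z$). By (3.2), $\sqrt\Delta\,e_j=\sigma(x)\eta_j+O(\sqrt\Delta)$. Hence (B3)–(B5) hold with $G_1=1$, $G_2\sim2\sigma^2(x_0)/(3\Delta)$ and $\varrho=1/4$. By (3.1), $E_xe_1$ is an average of $E_x[\mu(X_s)-\mu(x)]$ over $s\le2\Delta$, so $\beta_n=O(\sqrt\Delta)$.

With the lagged regressor, $\hat\theta$ is therefore consistent if $n\Delta h\to\infty$. If also $n\Delta h^5=O(1)$ and $n\Delta^2h\log^2n\to0$, then

$$\sqrt{n\Delta h}\,(\hat\theta-\theta_0-\mathbf b_n)\xrightarrow{D}N(0,\sigma^2(x_0)\Sigma).$$

The choice $\Delta=n^{-3/4}$, $h=n^{-1/20}$ meets all these conditions.

**Example 3.2** (diffusion, $\psi(z)=z$). Here $e_j=\sigma^2(x)(\frac32\eta_j^2-1)+O(\sqrt\Delta)$. Hence (B3)–(B5) hold with $G_1=1$, $G_2\to2\sigma^4(x_0)$ and $\varrho=1/16$, and $\beta_n=O(\sqrt\Delta)$.

By symmetry $E[\eta_0(\frac32\eta_1^2-1)]=0$, so $E_x[(\tilde X_1-x)e_1]=O(\Delta)$. The truncation in $d_1$ changes this by $o(\Delta)$, by Hölder's inequality and Lemma 4.1. Thus $\kappa_n=O(\Delta/h)=o(\omega)$.

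With either regressor, $\hat\theta$ is consistent. If $nh^5=O(1)$ and $n\Delta h\log^2n\to0$, then

$$\sqrt{nh}\,(\hat\theta-\theta_0-\mathbf b_n)\xrightarrow{D}N\big(0,\tfrac94\sigma^4(x_0)\Sigma\big).$$

**Example 3.3** (drift, Huber's score, $dX_t=-X_tdt+dB_t$). Under $P_x$, the residual $e_1$ is Gaussian with mean $O(\sqrt\Delta)$ and variance asymptotic to $2/(3\Delta)$. Its density is therefore asymptotic to $\sqrt{3\Delta/(4\pi)}$ on bounded sets.

This gives $G_1\sim c\sqrt{3\Delta/\pi}$ and, since $\psi$ is odd, $\beta_n=O(\sqrt\Delta)$. Assumption (B3) follows from $\psi'^2=\psi'$ and $nhG_1\to\infty$. Assumption (B4) follows from $\Gamma_\delta(w)\le\delta\,\mathbf 1\{||w|-c|\le\delta\}$. Since $\psi(e_j)-c\operatorname{sign}\eta_j\to0$ boundedly in probability, (B5) holds with $G_2\to c^2$ and $\varrho=\frac2\pi\arcsin\frac14$.

Thus $r_n^2\sim\pi/(3n\Delta h)$. With the lagged regressor, the conclusions of Example 3.1 hold under the same rate conditions, with limiting covariance $\frac13(\pi+4\arcsin\frac14)\Sigma$.

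For other scores and models the assumptions must be checked separately. In particular, we do not claim that Huber's score satisfies the condition on $\beta_n$ in general.

## 4. Lemmas and Proofs

Until the end of the proof of Theorem 2.1 we assume (B1)–(B4) and divide $\psi$ by $G_1$. This changes neither the solutions nor $r_n,\beta_n,\kappa_n$, and it gives $G_1=1$ and $G_2=nhr_n^2$. Write

$$\mathcal F_i=\sigma(X_s:s\le i\Delta),\quad y_i=\frac{X_{(i-1)\Delta}-x_0}{h},\quad I_i=\mathbf 1\{|y_i|\le2\},\quad \langle\zeta_i\rangle=\frac1{nh}\sum_{i=1}^n\zeta_i.$$

Call $(\zeta_i)$ a *shifted sequence* if every $\zeta_i$ is the same functional, possibly depending on $n$, of the path on $[(i-1)\Delta,(i+2)\Delta]$. By the Markov property, $E[\zeta_i|\mathcal F_{i-1}]$ is then $E_x\zeta_1$ evaluated at $x=X_{(i-1)\Delta}$. Since $EI_i=O(h)$,

$$\langle I_i|\zeta_i|\rangle=O_p\Big(\sup_{x\in J}E_x|\zeta_1|\Big). \tag{4.1}$$

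We use two classical results about martingale differences $M_i$.

First, $E|\sum M_i|^q\le2\sum E|M_i|^q$ for $1\le q\le2$ [2]. Splitting the indices modulo 3, we obtain for $\mathcal F_{i+2}$-measurable $Z_i$

$$E\Big|\sum_i\big(Z_i-E[Z_i|\mathcal F_{i-1}]\big)\Big|^q\le C\sum_iE|Z_i|^q. \tag{4.2}$$

Second, if an array of martingale differences satisfies $\sum E|M_i|^{2+\gamma}\to0$ and $\sum M_i^2\xrightarrow{P}v$ for a constant $v$, then $\sum M_i\xrightarrow{D}N(0,v)$ [10, Theorem 3.2 and the remarks after it].

Fix a $C^2$ function $\chi$ equal to 1 near $x_0$, with compact support in an interval on which $\mu,\sigma$ are $C^2$ and $\sigma\neq0$.

**Lemma 4.1.** *There are events $\Omega_n$, with $P(\Omega_n)\to1$, on which the following holds for all $1\le i\le n$: if $X$ visits $J$ during $[(i-2)\Delta,i\Delta]$, then its oscillation on that interval is at most $\omega$. Also, for some $c_0>0$ and large $n$, $P_x(|\tilde X_1-x|>\omega)\le2e^{-c_0\log^2n}$ for $x\in J$.*

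*Proof.* The Itô process $X\chi(X)$ has bounded coefficients. By the exponential inequality for continuous martingales, its oscillation on a given interval of length $2\Delta$ exceeds $\omega$ with probability at most $2e^{-c_0\log^2n}$, whatever the initial law. If its oscillation is at most $\omega$ and $X$ visits $J$, then by continuity $X$ stays in the interval around $x_0$ where $\chi=1$. Hence $X=X\chi(X)$ throughout. A union bound over $i$ finishes the proof. □

The average $\tilde X_{i-1}$ is a value taken by $X$ on $[(i-2)\Delta,(i-1)\Delta]$. Hence on $\Omega_n$, for large $n$,

$$|K_i-K(y_i)|\le C\frac\omega hI_i,\qquad I_i\,|z_i-(1,y_i)^T|\le\frac\omega h,\qquad I_i\,|y_{i+1}-y_i|\le\frac\omega h. \tag{4.3}$$

In particular, $K_i=K_iI_i$ on $\Omega_n$.

**Lemma 4.2.** *Let $f$ be Lipschitz with support in $[-1,1]$. Let $(\zeta_i)$ be a shifted sequence with $E_x\zeta_1\to a$ and $E_x|\zeta_1|^q=o((nh)^{q-1})$ for some $q\in(1,2]$. Then $\langle f(y_i)\zeta_i\rangle\xrightarrow{P}a\,p_0\int f$.*

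*Proof.* By (4.2) we may replace $\zeta_i$ by $E[\zeta_i|\mathcal F_{i-1}]$, and then by $a$, because $\langle I_i\rangle=O_p(1)$. So take $\zeta_i=1$.

Put $T=n\Delta$ and $f_h=h^{-1}f((\cdot-x_0)/h)$. On $\Omega_n$, the sum $\langle f(y_i)\rangle$ differs from $T^{-1}\int_0^Tf_h(X_t)\,dt$ by at most $C(\omega/h)\langle I_i\rangle=o_p(1)$.

Define $F_h$ by $F_h'(x)=\int_{-\infty}^x2f_h/\sigma^2$ and $F_h(x_0)=0$. With $L=\mu\partial+\frac12\sigma^2\partial^2$,

$$L(\chi F_h)=f_h+g_h,\qquad g_h=(\mu\chi+\sigma^2\chi')F_h'+F_h\,L\chi.$$

On the support of $\chi$, both $F_h$ and $F_h'$ are uniformly bounded and converge pointwise. So $g_h$ converges boundedly to some $g$, and Itô's formula gives $T^{-1}\int_0^T(f_h+g_h)(X_t)\,dt\to0$ in $L^2$.

Stationarity gives $E|g_h-g|(X_t)=E|g_h-g|(X_0)\to0$. By the ergodic theorem, $T^{-1}\int_0^Tf_h(X_t)\,dt$ therefore converges in $L^1$ to the constant $-Eg(X_0)$. Taking expectations identifies this constant as $\lim Ef_h(X_0)=p_0\int f$. □

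Now put $\varepsilon_i=I_i\psi(e_i)-E[I_i\psi(e_i)|\mathcal F_{i-1}]$ and

$$\Psi(u)=\big\langle K_iz_i\,\psi(R_i-z_i^T(\theta_0+u))\big\rangle,$$

$$N_n=r_n^{-1}\langle k(y_i)\varepsilon_i\rangle,\qquad D_n=\big\langle K_iI_i\,E[d_i\psi(e_i)|\mathcal F_{i-1}]\big\rangle\,(0,1)^T.$$

By (4.2), $N_n=O_p(1)$. Clearly $D_n=O_p(\kappa_n)$.

**Lemma 4.3.** *There are random vectors*

$$\Xi_n=r_nN_n+D_n+p_0U\mathbf b_n+O_p(\beta_n+\omega)+o_p(r_n+h^2) \tag{4.4}$$

*such that, whenever $\delta_n\to0$ and $h^2+\omega=O(\delta_n)$,*

$$\sup_{|u|\le\delta_n}|\Psi(u)-\Xi_n+p_0Uu|=o_p(\delta_n). \tag{4.5}$$

*Proof.* The argument of $\psi$ in $\Psi(u)$ is $e_i+b_i-z_i^Tu$, where $b_i=m(X_{(i-1)\Delta})-z_i^T\theta_0$. On $\Omega_n$, uniformly over the indices with $I_i=1$, Taylor's formula gives

$$b_i=\tfrac12h^2m''(x_0)y_i^2+o(h^2)+O(\omega).$$

So $|b_i-z_i^Tu|\le C\delta_n$ for these indices. By (B4) and (4.1), uniformly in $|u|\le\delta_n$,

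$$\Psi(u)=\langle K_iz_i\psi(e_i)\rangle+\langle K_iz_i\psi'(e_i)b_i\rangle-\langle K_iz_iz_i^T\psi'(e_i)\rangle u+o_p(\delta_n).$$

Let $\Xi_n$ be the sum of the first two terms. Since $\langle I_i|\psi'(e_i)|\rangle=O_p(1)$, (4.3) and Lemma 4.2 with $\zeta_i=\psi'(e_i)$ show that the matrix tends to $p_0U$. This proves (4.5). They also show that the second term equals $p_0U\mathbf b_n+o_p(h^2)+O_p(\omega)$.

For the first term, on $\Omega_n$ write

$$K_iz_i=k(y_i)+v_i+K_iI_id_i(0,1)^T.$$

Here $v_i=(K_i-K(y_i))(1,y_i)^T$ for the original regressor, and $v_i=K_iz_i-k(y_i)$ for the lagged one. In both cases $v_i$ is $\mathcal F_{i-1}$-measurable, and $|v_i|\le C(\omega/h)I_i$ on $\Omega_n$. Redefine $v_i$ to be zero when this bound fails, which preserves its measurability.

Multiply the three pieces by $\psi(e_i)$ and center them given $\mathcal F_{i-1}$. The conditional means contribute $O_p(\beta_n)+D_n$. The first centered piece contributes $r_nN_n$. Since $|d_i|\le\omega/h$, (4.2) with $q=2$ shows that the other two contribute $O_p(r_n\omega/h)$. This proves (4.4). □

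**Lemma 4.4.** *If (B5) holds and $\beta_n=o(r_n)$, then $N_n\xrightarrow{D}N(0,(1+2\varrho)p_0V)$.*

*Proof.* Fix $\lambda\in\mathbb R^2$, and put $f=\lambda^Tk$ and $q=1+\gamma/2$. Let $\xi_i=f(y_i)\varepsilon_i/\sqrt{nhG_2}$ for $1\le i\le n$, and $\xi_i=0$ otherwise. Then $\xi_i$ is $\mathcal F_{i+1}$-measurable, $E[\xi_i|\mathcal F_{i-1}]=0$, and

$$\sum_iE|\xi_i|^{2q}=O((nh)^{1-q})\to0. \tag{4.6}$$

Set

$$\xi_i'=E[\xi_i|\mathcal F_i],\qquad \xi_i''=\xi_i-\xi_i',\qquad M_i=\xi_i'+\xi_{i-1}''.$$

The $M_i$ are martingale differences for $(\mathcal F_i)$, and $\sum M_i=\sum\xi_i=\lambda^TN_n$. By Jensen's inequality, (4.6) also holds for $\xi_i'$, $\xi_i''$ and $M_i$. It remains to find the limit of $\sum M_i^2$.

Expanding the squares gives

$$\sum_i(\xi_i^2+2\xi_i\xi_{i+1})-\sum_iM_i^2=2\sum_i(\xi_i'M_{i+1}+\xi_i\xi_{i+1}'').$$

Each summand on the right is $\mathcal F_{i+2}$-measurable and centered given $\mathcal F_{i-1}$. By (4.2) and (4.6), the right side tends to zero in $L^q$.

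Put $\phi_i=\psi(e_i)/\sqrt{G_2}$. On $\Omega_n$, if $f(y_i)\neq0$, then $I_i=I_{i+1}=1$ and $f(y_{i+1})=f(y_i)+o(1)$. For such $i$ we also have $\varepsilon_j/\sqrt{G_2}=\phi_j+o(1)$ for $j=i,i+1$, because $\beta_n=o(\sqrt{G_2})$. These errors are uniform in $i$, and $\langle I_i(1+\phi_i^2+\phi_{i+1}^2)\rangle=O_p(1)$ by (4.1). Hence

$$\sum_iM_i^2=\big\langle f(y_i)^2(\phi_i^2+2\phi_i\phi_{i+1})\big\rangle+o_p(1),$$

where the cross term added at $i=n$ is $O_p(1/n)$. By (B5) and Lemma 4.2, the limit is $(1+2\varrho)p_0\lambda^TV\lambda$. The martingale central limit theorem and the Cramér–Wold device complete the proof. □

**The proof of Theorem 2.1.** Let $\bar r_n=r_n+\beta_n+\kappa_n+h^2+\omega$, so that $\Xi_n=O_p(\bar r_n)$. The map $\Phi(u)=u+(p_0U)^{-1}\Psi(u)$ is continuous. By (4.5), for every fixed $M$,

$$\sup_{|u|\le M\bar r_n}|\Phi(u)-(p_0U)^{-1}\Xi_n|=o_p(\bar r_n).$$

So $\Phi$ maps the disc $|u|\le M\bar r_n$ into itself with probability arbitrarily close to one, when $M$ and then $n$ are large. Brouwer's theorem gives a fixed point in the disc, which is a zero of $\Psi$. This proves (i).

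Since $\hat\theta-\theta_0$ is a fixed point of size $O_p(\bar r_n)$, the same display gives

$$\hat\theta-\theta_0=(p_0U)^{-1}\Xi_n+o_p(\bar r_n).$$

Under the conditions of (ii), (4.4) turns this into

$$\hat\theta-\theta_0=\mathbf b_n+r_n(p_0U)^{-1}N_n+o_p(r_n),$$

and Lemma 4.4 applies. □

**The proof of Theorem 2.4.** We first check the hypotheses of [17].

- (A1), (A2), (A4)–(A6) are immediate.
- We have $\alpha(k)\le e^{-k}$. With $\gamma=2$, $\tau=5$ and $q_n=\lceil\log^2n\rceil$ in the notation of [17], this gives (A3), (A13) and the mixing part of (A14). Condition (A15) reads $n^{-1/2}h^{-7/10}=O(1)$, which follows from $nh^2\to\infty$.
- (A7) holds for each $n$, since distinct sample points form a nondegenerate Gaussian pair.
- (A8) holds because convex combinations of $X_{i\Delta}$ and $\tilde X_i$ are centered Gaussian with variance tending to $1/2$.
- (A9) follows from the bounds on $\beta_n$ in Section 3.
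- The remaining conditions hold for each $n$ because the conditional laws of the path are Gaussian, with means affine in the conditioning values. For Huber's score, (A12) also uses that $e_1$ has a bounded density. For this score all the upper bounds in (A10)–(A12) and (A14) are even uniform in $n$.

(i) By Examples 3.1 and 3.3, (B1)–(B4) hold and $r_n+\beta_n\to0$. Gaussian integration by parts and (3.2) give

$$E_x[(\tilde X_1-x)\psi(e_1)]=\operatorname{Cov}_x(\tilde X_1,e_1)\,E_x\psi'(e_1)+E_x(\tilde X_1-x)\,E_x\psi(e_1)=\big(\tfrac16+o(1)\big)G_1.$$

By Hölder's inequality and Lemma 4.1, the truncation in $d_1$ changes this by $o(G_1)$. After the normalization $G_1=1$, (4.3) and Lemma 4.2 yield $hD_n\xrightarrow{P}(0,p_0/6)^T$. Lemma 4.3 then gives

$$\sup_{|u|\le\delta_n}\big|h\Psi(u)-(0,p_0/6)^T\big|\xrightarrow{P}0$$

for every $\delta_n\to0$, since we may enlarge $\delta_n$ to exceed $h^2+\omega$. So, with probability tending to one, no solution lies within $\delta_n$ of $\theta_0$. A consistent sequence of solutions would do so for some $\delta_n\to0$.

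(ii) Equation (2.1) is linear, and its normalized matrix tends to $p_0U$. The solution is therefore unique with probability tending to one, and Example 3.2 gives its limit law. □

**The proof of Proposition 2.5.** (i) A uniform bound $C$ would give

$$P(|X_0-x_0|\le1,\ |X_\Delta-X_0|\le\epsilon)\le4C\epsilon.$$

By path continuity, the left side tends to $P(|X_0-x_0|\le1)>0$ for every $\epsilon>0$. This is impossible for small $\epsilon$.

(ii) Work under $P_{x_0}$, with $\psi$ not normalized. Choose globally Lipschitz $\bar\mu,\bar\sigma$ that agree with $\mu,\sigma$ near $x_0$, with $|\bar\sigma|$ bounded away from zero. For $z\ge0$, let $X^z$ start at $x_0$, have coefficients $\bar\mu+z$ and $\bar\sigma$, and be driven by the same $B$. Let $e^z$ be the functional $e_1$ evaluated at $X^z$. Then $e^0=e_1$ with probability tending to one.

Fix $z>0$. Gronwall's inequality gives $\|X^z_s-X^0_s\|_2=O(\Delta)$ for $s\le2\Delta$, so (3.1) gives $e^z-e_1\xrightarrow{P}z$. By Girsanov's theorem, the total variation distance between the laws of $e^z$ and $e_1$ tends to zero.

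Let $T_M$ denote truncation to $[-M,M]$. Then $ET_M(\psi(e^z))-ET_M(\psi(e_1))\to0$. On the other hand,

$$|\psi(e^z)-\psi(e_1)-z\psi'(e_1)|\le\Gamma_{2z}(e_1)+o_p(1).$$

Since $T_M$ is bounded and 1-Lipschitz, it follows that

$$\limsup_n\big|ET_M\big(\psi(e_1)+z\psi'(e_1)\big)-ET_M(\psi(e_1))\big|\le\limsup_nE\Gamma_{2z}(e_1).$$

Now $|T_M(w)-w|\le w^2/M$ and the second moments are bounded. Letting $M\to\infty$ gives $z\limsup_n|G_1|=o(z)$, and letting $z\to0$ finishes the proof. □
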